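# Sharp Convergence Conditions for the Mean-Sigma Stochastic Approximation Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Mean-Sigma algorithm of Kresoja, Lužanin and Stojkovska selects its step size by comparing the current noisy function value with the mean of the previous $m$ values, up to a tolerance. Its convergence theorem requires i.i.d. function noise with a positive density, constant parameters, and a damping factor $\theta<1$ for large steps. Under drift and growth conditions implied by the original ones, we prove almost sure convergence for every i.i.d. function noise and every locally tight state dependent function noise. No density or moment is needed.

For $\theta<1$ we also determine how fast the tolerance may shrink. The largest admissible decay exponent is $1$ for i.i.d. noise with a density and $1/m$ for general i.i.d. noise. For $m\ge2$ it is $1/(2m+1+m/q)$ for state dependent, possibly biased noise with locally bounded $q$th moments. With i.i.d. noise and constant tolerance the window may grow like $\log_2k$, and no larger multiple works for all laws. For $\theta=1$, under stability and nondegeneracy conditions on the directions, we locate the threshold between convergence and nonconvergence.

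**Key words.** stochastic approximation, adaptive step size, noisy function, state dependent noise, almost sure convergence

## 1 Introduction

We consider the problem

$$\min_{x\in\mathbb R^n}f(x),\tag{1}$$

where $f$ is continuously differentiable, with gradient $g$ and a unique minimizer $x^*$. At an iterate $x_k$ we can observe only

$$F_k=f_k+\xi_k,\qquad G_k=g_k+\varepsilon_k,\tag{2}$$

where $f_k=f(x_k)$, $g_k=g(x_k)$, and $\xi_k,\varepsilon_k$ are random errors. Stochastic approximation (SA), which goes back to Robbins and Monro [1], uses the iteration

$$x_{k+1}=x_k+a_kd_k,\qquad k=0,1,2,\ldots,\tag{3}$$

with $d_k=-G_k$ or another descent direction.

Step sizes fixed in advance often decrease too early, and many rules adapt them to the observations. Kesten's rule [2] and its extensions [3, 4] monitor changes of direction. Dereich, Jentzen and Riekert [5] lower the step when a test loss increases, and prove convergence for a class of quadratic problems. In random search, Zhou and Jiang [6] use a shrinking acceptance threshold, with i.i.d. subgaussian noise and growing sample sizes. There are also general convergence theorems for random steps, such as [7, 8]. They take divergence of a series involving the steps as a hypothesis. For a rule that can reject steps, verifying this hypothesis is the main difficulty.

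Our subject is the Mean-Sigma algorithm of Kresoja, Lužanin and Stojkovska [9]. It takes a large step if $F_k$ is below the mean of the last $m$ observations by more than a tolerance $\hat\sigma$, and a zero step if $F_k$ is above that mean by more than $\hat\sigma$. Otherwise it takes a classical SA step. Successive large steps are damped by a factor $\theta$. The main result of [9] is almost sure (a.s.) convergence for $\theta<1$ and i.i.d. $\xi_k$ with an everywhere positive density. A variant based on order statistics is analysed in [10].

Three problems are left open in [9]: state dependent noise without conditions on its density, variable $m$ and $\hat\sigma$, and the case $\theta=1$. We know of no later work that resolves them. Under the assumptions D1 and D2 of Section 2, which follow from those of [9], we obtain the following results.

First, the original algorithm converges for every i.i.d. noise. It also converges whenever the conditional law of $\xi_k$ is a measurable function of $x_k$ that is tight on bounded sets. This law may be discrete, biased, heavy tailed, and discontinuous in $x_k$.

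Second, for $\theta<1$, a fixed window length $m$ and tolerances $\hat\sigma_k=\sigma k^{-\beta}$, the exact ranges of convergence are as follows.

| Class of function noise | Convergence for the whole class if and only if |
|---|---|
| i.i.d. with a density | $\beta\le1$ |
| i.i.d. with an arbitrary law | $\beta\le1/m$ |
| state dependent, locally bounded $q$th moments, $0<q\le\infty$ | $\beta\le1/(2m+1+m/q)$ |
| state dependent, locally tight | $\beta\le0$ |

In the last two rows, necessity is proved for $m\ge2$. For i.i.d. noise we also give an exact criterion for each nondegenerate law. For constant tolerance we show that $\log_2k$ is the critical window length.

Third, we treat $\theta=1$ under stability and nondegeneracy conditions on the directions. For i.i.d. noise and constant parameters, the algorithm converges if $\hat\sigma$ exceeds the diameter of the support of the noise, and fails to converge if $\hat\sigma$ is smaller. In particular, the theorem of [9] does not extend to $\theta=1$.

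Section 2 collects the assumptions and tools. Section 3 contains the algorithm and its convergence theory. Section 4 shows that the conditions are sharp, and Section 5 concludes.

## 2 Preliminaries

The classical conditions on the step sizes are

$$\sum_ka_k=\infty,\qquad\sum_ka_k^2<\infty.\tag{4}$$

Let $\mathcal H_k\subseteq\mathcal F_k\subseteq\mathcal H_{k+1}$ be $\sigma$-algebras, where $\mathcal H_k$ and $\mathcal F_k$ describe the information just before and just after $F_k$ is observed. Thus $x_k$ is $\mathcal H_k$-measurable, $F_k$ and $a_k$ are $\mathcal F_k$-measurable, and $G_k$ and $d_k$ are $\mathcal H_{k+1}$-measurable. The initial point $x_0$ is deterministic and arbitrary. We put $V_k=\|x_k-x^*\|^2$ and use two assumptions on the directions.

**D1** There is a nondecreasing function $\varphi$, with $\varphi(0)=0$ and $\varphi>0$ on $(0,\infty)$, such that
$$(x_k-x^*)^TE(d_k|\mathcal F_k)\le-\varphi(\|x_k-x^*\|)\quad\text{a.s. for all }k.$$

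**D2** There is $c>0$ such that $E(\|d_k\|^2|\mathcal F_k)\le c(1+V_k)$ a.s. for all $k$.

Both settings of [9] are included. Its assumptions A1–A3 with $d_k=-G_k$ give D1 and D2 with $\varphi(r)=\inf_{\|x-x^*\|>r/2}(x-x^*)^Tg(x)$ for $r>0$. Its assumptions A2–A5 give them with $\varphi(r)=c_1r$. As in [9, Section 3.3], the conditioning $\sigma$-algebra determines $a_k$. This is appropriate when the function and gradient errors are conditionally independent.

We use the following known results.

**Theorem 2.1** (Robbins and Siegmund [7]) *Let $U_k,b_k,c_k,w_k$ be nonnegative and $\mathcal F_k$-measurable, with $E(U_{k+1}|\mathcal F_k)\le(1+b_k)U_k+c_k-w_k$. Then, a.s. on $\{\sum_k(b_k+c_k)<\infty\}$, the sequence $U_k$ has a finite limit and $\sum_kw_k<\infty$.*

**Theorem 2.2** (Lévy, see [11]) *Let $\{\mathcal G_k\}$ be a filtration and $E_k\in\mathcal G_{k+1}$. Almost surely, infinitely many $E_k$ occur if and only if $\sum_kP(E_k|\mathcal G_k)=\infty$. Moreover, $P(E|\mathcal G_k)\to1_E$ a.s. for every $E\in\sigma(\bigcup_k\mathcal G_k)$.*

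**Theorem 2.3** (Cramér, see [12, Theorem 2.2.3 and Lemma 2.2.5]) *Let $\xi_j$ be i.i.d. real random variables, and let $I(z)=\sup_u(uz-\log Ee^{u\xi_1})$. Then $I$ is convex, $\inf I=0$, and for every open set $O$,*
$$\liminf_{l\to\infty}\frac1l\log P\Big(\frac{\xi_1+\dots+\xi_l}{l}\in O\Big)\ge-\inf_OI.$$

The next lemma is a standard consequence of Theorem 2.1.

**Lemma 2.1** *Assume D2, and let the steps $a_k\ge0$ in (3) be bounded by a constant.*

*(i) Almost surely on $\{\sum_ka_k<\infty\}$, the sequence $x_k$ converges.*

*(ii) If D1 also holds, then $x_k\to x^*$ a.s. on the event that (4) holds.*

**Proof.** By D2 and the Cauchy–Schwarz inequality,

$$E(1+V_{k+1}|\mathcal F_k)\le(1+\sqrt c\,a_k)^2(1+V_k).\tag{5}$$

On $\{\sum_k a_k<\infty\}$, Theorem 2.1 shows that $V_k$ is bounded, so $\sum_ka_kE(\|d_k\|\,|\mathcal F_k)<\infty$. Applying the theorem to $U_k=\sum_{j<k}a_j\|d_j\|$ proves (i).

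With D1 we have

$$E(1+V_{k+1}|\mathcal F_k)\le(1+ca_k^2)(1+V_k)-2a_k\varphi(\sqrt{V_k}).\tag{6}$$

On the event (4), $V_k$ therefore converges and $\sum_ka_k\varphi(\sqrt{V_k})<\infty$. This forces the limit to be zero. ∎

Below, $C$ and $c'$ denote positive constants that may change from line to line.

## 3 Mean-Sigma Algorithm with Variable Parameters

### 3.1 The Step Size Scheme and the Algorithm

Fix $a>0$, $A\ge0$, $1/2<\alpha\le1$ and $0<\theta\le1$. For $k\ge1$, let $m_k\in\{1,\dots,k\}$ be a deterministic window length and let $\hat\sigma_k>0$ be an $\mathcal F_k$-measurable tolerance. The tolerance may thus be estimated from the data. With $\bar F_k=\frac1{m_k}\sum_{j=1}^{m_k}F_{k-j}$, we set $a_0=a/(1+A)^\alpha$ and

$$a_k=\begin{cases}a\theta^{s_k},&F_k<\bar F_k-\hat\sigma_k\quad\text{(large step)},\\0,&F_k>\bar F_k+\hat\sigma_k\quad\text{(zero step)},\\ \dfrac a{(t_k+1+A)^\alpha},&\text{otherwise}\quad\text{(safe step)}.\end{cases}\tag{7}$$

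Here $s_k$ and $t_k$ count the large and the safe steps among steps $1,\dots,k$. Note that $a_k\le a$.

**ALGORITHM 1**

**Step 0.** Given $x_0,a,A,\alpha,\theta$ and $\{m_k\}$, put $k=0$.

**Step 1.** Observe $F_k$. If $k\ge1$, choose $\hat\sigma_k$ and compute $a_k$ from (7).

**Step 2.** Obtain the direction $d_k$.

**Step 3.** Compute $x_{k+1}$ from (3), increase $k$ by one and return to Step 1.

We call the window *fixed* if $m_k=\min\{k,m\}$. The algorithm of [9] has a fixed window, a constant tolerance and $\theta<1$.

We consider the following noise models.

**N1** There is a Borel probability kernel $Q$ such that $P(\xi_k\in\cdot\,|\mathcal H_k)=Q(x_k,\cdot)$ for all $k$. For every bounded set $B$, $\sup_{x\in B}Q(x,\{|y|>R\})\to0$ as $R\to\infty$.

**N1($q$)** N1 holds, and $\sup_{x\in B}\int|y|^qQ(x,dy)<\infty$ for every bounded $B$. Here $0<q\le\infty$. For $q=\infty$ we mean that the laws $Q(x,\cdot)$, $x\in B$, are supported in a common bounded interval, and we put $1/q=0$.

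**N2** The variables $\xi_k$ are i.i.d.

Convergence will be proved in each of the following cases.

**C1** N1 holds, the window is fixed, and $\hat\sigma_k\ge\sigma$ for a constant $\sigma>0$.

**C2** N1($q$) holds, the window is fixed, and $\hat\sigma_k\ge\sigma_k$ for a deterministic nonincreasing positive sequence with
$$\sum_k\sigma_k^{\kappa}=\infty,\qquad\kappa=2m+1+m/q.$$

**C3** N2 holds, $m_k\le\log_2k+O(1)$, and $\hat\sigma_k\ge\sigma$ for a constant $\sigma>0$.

**C4** N2 holds, the window is fixed, and $\hat\sigma_k=\sigma k^{-\beta}$ with $\sigma,\beta>0$. Either $\beta\le1/m$, or $\beta\le1$ and $\xi_0$ has a density.

### 3.2 Properties of the Step Size Sequence

Our aim is to show that safe steps never cease. Define the events
$$\mathcal T=\{\sup_kt_k<\infty\},\qquad\mathcal C=\{x_k\text{ converges in }\mathbb R^n\}.$$
We will use the decomposition $F_k-\bar F_k=Y_k+e_k$, where

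$$Y_k=\xi_k-\frac1{m_k}\sum_{j=1}^{m_k}\xi_{k-j},\qquad e_k=f_k-\frac1{m_k}\sum_{j=1}^{m_k}f_{k-j}.\tag{8}$$

All windows considered in this paper satisfy $k-m_k\to\infty$, so $e_k\to0$ on $\mathcal C$.

For state dependent noise the idea is as follows. The observed values cannot decrease forever, so one of them must come close to the maximum of its window. The step at that time is safe or zero. A zero step leaves the noise law unchanged, and $m$ approximate repetitions of the value then force a safe step.

For a real sequence $\{u_j\}$ and $j\ge m$, put $M_j=\max_{1\le i\le m}u_{j-i}$. Given $\gamma>0$, we call $j$ a *$\gamma$-record* if $u_j\ge M_j-\gamma$.

**Lemma 3.1** *(i) If $N\ge1$ and none of $j,\dots,j+Nm-1$ is a $\gamma$-record, then $M_{j+Nm}<M_j-N\gamma$.*

*(ii) Let the window be fixed, let $j$ be a $\gamma$-record of $\{F_k\}$, and let $\hat\sigma_j,\dots,\hat\sigma_{j+m}\ge2\gamma$. If $0\le i\le m$ and $F_j,\dots,F_{j+i}$ lie in an interval of length $\gamma$, then step $j+i$ is not large. If $i=m$, it is safe.*

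**Proof.** If $l$ is not a record, then $M_{l+1}\le M_l$. Hence $u_j,\dots,u_{j+m-1}<M_j-\gamma$, that is, $M_{j+m}<M_j-\gamma$. Iteration gives (i).

In (ii), every value in the window of step $j+i$ is at most $F_j+\gamma\le F_{j+i}+2\gamma$, so the step is not large. For $i=m$, all these values are within $\gamma$ of $F_{j+m}$. ∎

Under N1, let $\nu_x$ be the law of $f(x)+\xi$ with $\xi\sim Q(x,\cdot)$. Fix a ball $B$. For $0<u<1$, choose $R(u)\ge1$ such that $\nu_x(|y|>R(u))\le u$ for all $x\in B$. For $0<\gamma\le1$, put

$$K=R\Big(\frac1{4m+4}\Big),\quad N=\Big\lceil\frac{2K}\gamma\Big\rceil,\quad L=(N+2)m,\quad\rho=\frac{\gamma}{32L\,R(1/(8L))}.\tag{9}$$

**Lemma 3.2** *Assume N1 and a fixed window. Let $k\ge1$, and suppose that $\hat\sigma_j\ge2\gamma$ a.s. throughout the block $k\le j<k+L$. Let $\mathcal S$ be the event that, for some $j$ in this block, step $j$ is safe or $x_j\notin B$. Then*
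$$P(\mathcal S|\mathcal H_k)\ge\rho^m/2.$$

**Proof.** Partition $\mathbb R$ into the cells $[i\gamma,(i+1)\gamma)$, and let $J(y)$ be the cell containing $y$. Call $j$ *light* if $\nu_{x_j}(J(F_j))<\rho$. With $R=R(1/(8L))$, at most $4R/\gamma$ cells meet $[-R,R]$. Hence, on $\{x_j\in B\}$,

$$P(j\text{ is light}\,|\mathcal H_j)\le\frac1{8L}+\frac{4R\rho}\gamma=\frac1{4L}.\tag{10}$$

Put $k'=k+(N+1)m-1$. Let $\tau$ be the first $j\ge k$ such that either $x_j\notin B$, or $j\ge k+m$ and $j$ is a $\gamma$-record of $\{F_l\}$ that is not light. This is an $\{\mathcal F_j\}$-stopping time.

By Lemma 3.1(i), there is a record in $[k+m,k']$ whenever the $m+1$ values $F_k,\dots,F_{k+m-1},F_{k'}$ lie in $[-K,K]$. So if $\tau>k'$, then $x_k,\dots,x_{k'}\in B$, and either one of these $m+1$ values lies outside $[-K,K]$ or some index in $[k,k']$ is light. By (9) and (10),

$$P(\tau>k'|\mathcal H_k)\le\tfrac14+\tfrac14.\tag{11}$$

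If $\tau\le k'$ and $x_\tau\notin B$, then $\mathcal S$ occurs. Now fix $j\le k'$ and work on $\{\tau=j,\ x_j\in B\}$. For $0\le i\le m$, let $E_i\in\mathcal F_{j+i}$ be the event that at least one of the following holds:

- one of the steps $j,\dots,j+i-1$ is safe;
- $x_{j+l}=x_j$ and $F_{j+l}\in J(F_j)$ for all $0\le l\le i$.

The event $E_0$ always occurs. Suppose that $E_i$ occurs and $i<m$. If one of the steps $j,\dots,j+i$ is safe, then $E_{i+1}$ occurs. Otherwise, Lemma 3.1(ii) shows that step $j+i$ is a zero step. Then $x_{j+i+1}=x_j$, and given $\mathcal H_{j+i+1}$, the value $F_{j+i+1}$ falls in $J(F_j)$ with probability $\nu_{x_j}(J(F_j))\ge\rho$.

It follows that $P(E_m|\mathcal F_j)\ge\rho^m$. By Lemma 3.1(ii), $E_m$ implies a safe step in $[j,j+m]$, and $j+m<k+L$. Together with (11), this proves the lemma. ∎

**Lemma 3.3** *In cases C1, C2 and C3, $P(\mathcal C\cap\mathcal T)=0$ for every $\theta\in(0,1]$.*

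**Proof.** *Cases C1 and C2.* Fix a ball $B$. It suffices to find disjoint blocks for which the lower bounds of Lemma 3.2 have an infinite sum. Indeed, Theorem 2.2 then shows that a.s. the iterates leave $B$ or there are infinitely many safe steps, and we let $B$ increase to $\mathbb R^n$ along a sequence.

In case C1 we use consecutive blocks with $\gamma=\min\{1,\sigma/2\}$.

In case C2 we may assume $\sigma_k\le2$, and by Markov's inequality we may take $R(u)=Cu^{-1/q}$. On $[2^j,2^{j+1})$ we use $\gamma_j=\sigma_{2^{j+1}}/2$. Then (9) gives $L_j\le C/\gamma_j$ and $\rho_j\ge c'\gamma_j^{2+1/q}$. If $L_j\le2^j$, this range contains at least $c'2^j\gamma_j$ disjoint blocks. Their lower bounds add up to at least
$$c'2^j\gamma_j^{1+m(2+1/q)}=c'2^j\gamma_j^\kappa.$$
By Cauchy condensation, $\sum_j2^j\gamma_j^\kappa=\infty$. The indices with $L_j>2^j$ satisfy $\gamma_j\le C2^{-j}$, so they contribute only a finite amount to this series.

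*Case C3.* Let $y$ be the smallest median of $\xi_0$. It belongs to the support of $\xi_0$. Since $Ee^{u\xi_0}\ge e^{uy}/2$ for all $u$, we have $I(y)\le\log2$. As $I$ is convex and $\inf I=0$, every neighbourhood of $y$ contains a point where $I<\log2$. Theorem 2.3 therefore gives $\varrho\in(1/2,1)$ such that
$$P\Big(\Big|\frac{\xi_1+\dots+\xi_l}l-y\Big|<\frac\sigma4\Big)\ge c'\varrho^{\,l}\quad\text{for all }l\ge1.$$
Small values of $l$ are covered because $y$ is in the support. By independence, $P(|Y_k|\le\sigma/2)\ge c'\varrho^{m_k}$.

For large $j$, the range $[2^j,2^{j+1})$ contains at least $c'2^j/j$ disjoint intervals of the form $[k-m_k,k]$. The corresponding events $\{|Y_k|\le\sigma/2\}$, over all these ranges, are independent. Their probabilities in the $j$th range add up to at least $c'(2\varrho)^j/j$, so a.s. infinitely many of them occur. On $\mathcal C$ we have $e_k\to0$, and all but finitely many of these occurrences give safe steps. ∎

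For i.i.d. noise, a fixed window and shrinking tolerances, the decisive quantity is

$$\Phi(u)=P\Big(\Big|\xi_0-\frac{\xi_1+\dots+\xi_m}m\Big|\le u\Big).\tag{12}$$

We call a deterministic sequence $\{\sigma_k\}$ *regular* if it decreases strictly to zero and $\log(\sigma_k-\sigma_{k+1})=o(k)$. Every sequence $\sigma k^{-\beta}$ with $\beta>0$ is regular.

**Lemma 3.4** *Assume D2, $\theta<1$, a fixed window, and N2 with $\xi_0$ not a.s. constant. Let $\hat\sigma_k=\sigma_k$ be regular. If $\sum_k\Phi(\sigma_k)=\infty$, then $P(\mathcal C\cap\mathcal T)=0$. Otherwise $P(\mathcal C\setminus\mathcal T)=0$.*

**Proof.** We work a.s. on $\mathcal C$, and constants may depend on the sample path.

Choose two points $y$ and $y+\Delta$ of the support, with $\Delta>0$. Suppose that $\xi_{k-m},\dots,\xi_{k-1}$ are within $\Delta/(4m)$ of $y+\Delta$, and that $\xi_k,\dots,\xi_{k+m-1}$ are within $\Delta/(4m)$ of $y$. Then $Y_k,\dots,Y_{k+m-1}\le-\Delta/(2m)$. For large $k$ this gives $m$ consecutive large steps. By the strong law of large numbers, the pattern has positive frequency among the multiples $k$ of $2m$. Hence $s_k\ge c'k$ for large $k$.

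By D2, $P(\|d_k\|>k|\mathcal F_k)\le c(1+V_k)/k^2$. Theorem 2.2 gives $\|d_k\|\le k$ for large $k$.

Call $k$ *quiet* if none of the steps $k-m,\dots,k-1$ is safe. Since $f$ is locally Lipschitz, $|e_k|\le Ck\theta^{c'(k-m)}$ for large quiet $k$. By regularity, all large quiet $k$ satisfy

$$|Y_k|\le\sigma_{k+1}\ \Longrightarrow\ \text{step }k\text{ is safe}\ \Longrightarrow\ |Y_k|\le\sigma_{k-1}.\tag{13}$$

Suppose that the series diverges. Its terms are monotone, so $\sum\Phi(\sigma_{k+1})$ also diverges along the multiples of $m+1$, where the $Y_k$ are independent. Hence $|Y_k|\le\sigma_{k+1}$ infinitely often. On $\mathcal T$ all large $k$ are quiet, and (13) gives a contradiction.

Suppose that the series converges. Then $|Y_k|>\sigma_{k-1}$ for large $k$. By (13), a large quiet index does not give a safe step, so its successor is quiet too. The pattern above provides arbitrarily large quiet indices. Hence $\mathcal T$ occurs. ∎

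**Lemma 3.5** *For every noise law there is $c'>0$ such that $\Phi(u)\ge c'u^m$ for $0<u\le1$. If the law has a density, the bound improves to $\Phi(u)\ge c'u$.*

**Proof.** Divide a unit interval of probability $w>0$ into $l=\lceil1/u\rceil$ equal parts, with probabilities $w_i$. By convexity, $\Phi(u)\ge\sum_iw_i^{m+1}\ge w^{m+1}l^{-m}$.

Now let the law have a density $p$. Choose $w>0$ so that $S=\{p\ge w\}$ has positive Lebesgue measure. The Lebesgue density theorem gives an interval $J$ with $|J\setminus S|<|J|/(2m)$. Let $U_1,\dots,U_m$ be independent and uniform on $J$, with average $\bar U$, and put
$$\psi(z)=P(U_1,\dots,U_m\in S,\ \bar U+z\in S).$$
The variable $\bar U$ takes values in $J$ and has a density bounded by $m/|J|$. Therefore $\psi(0)\ge1-2m|J\setminus S|/|J|>0$. Also, $\psi$ is continuous, by continuity of translation in $L^1$. Finally,
$$\Phi(u)\ge w^{m+1}|J|^m\int_{-u}^u\psi(z)\,dz\ge c'u.\qquad∎$$

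We can now establish the step size conditions.

**Theorem 3.1** *Assume D2, $\theta<1$ and one of C1–C4. Then the step sizes (7) satisfy (4) a.s.*

**Proof.** The large steps are summable and the safe steps are square summable. Hence $\sum_k a_k^2<\infty$, and $\sum_k a_k<\infty$ exactly on $\mathcal T$. By Lemma 2.1(i), $\mathcal T\subseteq\mathcal C$ up to a null set. It remains to show that $P(\mathcal C\cap\mathcal T)=0$.

For C1–C3 this is Lemma 3.3. For C4 with nonconstant noise it follows from Lemmas 3.4 and 3.5.

Finally, consider C4 with constant noise, on the event $\mathcal C\cap\mathcal T$. Take $j\ge m$ beyond the last safe step and put $\gamma=\hat\sigma_{j+2m}/2$. By Lemma 3.1(ii), a $\gamma$-record of $\{F_k\}$ in $[j,j+m)$ would produce $m$ zero steps and then a safe step. So there is no such record, and $M_{j+m}<M_j-\hat\sigma_{j+2m}/2$ by Lemma 3.1(i). Since $\beta\le1$, the sequence $F_k$ is unbounded below. This is impossible on $\mathcal C$. ∎

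### 3.3 Convergence Analysis

The first result contains Theorem 3.2 and Corollary 3.1 of [9], whose hypotheses fall under C3. Its proof does not use the lemmas of [9].

**Theorem 3.2** *Assume D1, D2, $\theta<1$ and one of C1–C4. Then the iterates of Algorithm 1 converge to $x^*$ a.s.*

**Proof.** Combine Theorem 3.1 with Lemma 2.1(ii). ∎

For a given i.i.d. noise law, there is an exact criterion.

**Theorem 3.3** *Assume D1 and the hypotheses of Lemma 3.4. If $\sum_k\Phi(\sigma_k)=\infty$, then (4) holds and $x_k\to x^*$ a.s. If $\sum_k\Phi(\sigma_k)<\infty$, then $\sum_ka_k<\infty$ a.s.*

**Proof.** Lemma 2.1(i) applies on $\mathcal T$, and Lemma 2.1(ii) applies on its complement. So $P(\mathcal C)=1$, and Lemma 3.4 gives both assertions. ∎

Section 4 shows that the second alternative gives a wrong limit even for a one-dimensional quadratic.

Theorem 3.1 does not use D1, so it also applies to objectives with many stationary points. The passage from (4) to stationarity is classical, see [13] for deterministic steps.

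**Corollary 3.1** *Let $f$ be bounded below with a Lipschitz gradient, with no assumption on its minimizers. Let $d_k=-G_k$, $E(\varepsilon_k|\mathcal F_k)=0$ and $E(\|\varepsilon_k\|^2|\mathcal F_k)\le C(1+f_k-\inf f)$. If $\theta<1$ and one of C1–C4 holds, then a.s. $f_k$ converges and $g_k\to0$.*

**Proof.** D2 holds with any reference point in place of $x^*$, which is all that Theorem 3.1 needs. So (4) holds a.s. With $u_k=f_k-\inf f$, smoothness gives $\|g_k\|^2\le Cu_k$ and
$$E(u_{k+1}|\mathcal F_k)\le u_k-a_k\|g_k\|^2+Ca_k^2(1+u_k).$$
By Theorem 2.1, $u_k$ converges and $\sum_k a_k\|g_k\|^2<\infty$, so $\liminf\|g_k\|=0$. The martingale $\sum_k a_k\varepsilon_k$ converges, because its conditional variances are summable.

Suppose that $\limsup\|g_k\|>2\delta>0$. Then there are arbitrarily large $i<j$ with $\|g_i\|>2\delta$, $\|g_j\|<\delta$, and $\|g_l\|\ge\delta$ for $i\le l<j$. For these indices,
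$$\delta\le C\|x_j-x_i\|\le\frac C\delta\sum_{l=i}^{j-1}a_l\|g_l\|^2+C\Big\|\sum_{l=i}^{j-1}a_l\varepsilon_l\Big\|.$$
The right side tends to zero, a contradiction. ∎

We turn to $\theta=1$, where every large step equals $a$. Two further assumptions are relevant.

**D3** There is $r>0$ such that, for all $k$,
$$2(x_k-x^*)^TE(d_k|\mathcal F_k)+aE(\|d_k\|^2|\mathcal F_k)\le0\quad\text{a.s. on }\{V_k>r\}.$$

**D4** There is $\delta>0$ such that $P(\|d_k\|\ge\delta|\mathcal F_k)\ge\delta$ a.s. for all $k$.

D3 says that the step $a$ is stable far from $x^*$. It follows from D1 and D2 if $\varphi(u)=\mu u^2$ and $a<2\mu/c$. D4 holds, for example, for $d_k=-G_k$ with independent Gaussian gradient errors of fixed nonzero covariance.

**Theorem 3.4** *Let $\theta=1$, let the window be fixed, and let $\hat\sigma_k\ge\sigma>0$. Assume N1 or N2, and put $\Gamma=\liminf_k(Y_k+\hat\sigma_k)$.*

*(i) Under D1–D3, a.s. on $\{\Gamma>0\}$ there are finitely many large steps and $x_k\to x^*$.*

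*(ii) Under D4, a.s. on $\{\Gamma<0\}$ the sequence $x_k$ does not converge.*

**Proof.** We begin with (ii). On $\mathcal C\cap\{\Gamma<0\}$ we have $e_k\to0$, so infinitely many steps are large. By D4 and Theorem 2.2, a.s. on this event $\|x_{k+1}-x_k\|\ge a\delta$ infinitely often. Hence the event is null.

The proof of (i) has four parts.

*1. Recurrence.* Since $a_k\le a$, D3 gives $E(V_{k+1}|\mathcal F_k)\le V_k$ on $\{V_k>r\}$. Start $V_k$ at any fixed time and stop it when it enters $[0,r]$. The result is a nonnegative supermartingale, which has a finite limit. Therefore $\liminf V_k<\infty$ a.s.

*2. A condition that ends the large steps.* Fix $\gamma>0$ and $k_0\ge m$, and let
$$\mathcal E=\{Y_j+\hat\sigma_j\ge2\gamma\text{ for all }j\ge k_0\}.$$
The event $\{\Gamma>0\}$ is a countable union of such events. On $\mathcal E$, a large step at time $j\ge k_0$ requires $e_j<-2\gamma$.

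Given $k\ge k_0$, let $\tau$ be the first $\gamma$-record of the true values $\{f_j\}$ with $\tau\ge k+m$. By Lemma 3.1(i), for every integer $N\ge1$,

$$\tau<k+(N+1)m\quad\text{whenever}\quad N\gamma\ge\max_{0\le i<m}f_{k+i}-f(x^*).\tag{14}$$

Let $\lambda\le\infty$ be the time of the first large step at or after $\tau$. We claim that $\lambda=\infty$ on $\mathcal E$ if

$$|f_{j+1}-f_j|\le\gamma/m\quad\text{for }\tau\le j<\lambda.\tag{15}$$

Indeed, suppose that $\lambda<\infty$ and let $1\le i\le m$. If $\lambda-i\ge\tau$, then $f_\lambda\ge f_{\lambda-i}-\gamma$. Otherwise $\lambda-\tau<m$ and $\tau-m\le\lambda-i<\tau$, so $f_\lambda\ge f_\tau-\gamma\ge f_{\lambda-i}-2\gamma$. Thus $e_\lambda\ge-2\gamma$, a contradiction.

Put $\mathcal W=\mathcal E^c\cup\{\sup_js_j<\infty\}$. On $\mathcal T$, take $k$ beyond the last safe step. Then all steps in $[\tau,\lambda)$ are zero steps and (15) holds. Hence $\mathcal T\subseteq\mathcal W$.

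*3. The case of infinitely many safe steps.* For each $b>0$ we find $T$ such that, for all $k\ge k_0$,

$$P(\mathcal W|\mathcal F_k)\ge1/2\quad\text{on }\{V_k\le b,\ t_k\ge T\}.\tag{16}$$

We work on this event, conditionally on $\mathcal F_k$. The constants $b_1,b_2,b_3$ below do not depend on $k$ or $T$.

By (5), $(1+\sqrt c\,a)^{-2i}(1+V_{k+i})$ is a nonnegative supermartingale. Its maximal inequality gives $b_1$ such that $\max_{i<m}V_{k+i}\le b_1$, except with probability at most $1/8$. This bound fixes a value of $N$ in (14). The same inequality, over $(N+1)m$ steps, then gives $b_2$ such that $V_\tau\le b_2$ with probability at least $3/4$.

Put $\tilde a_j=a_j1_{\{\tau\le j<\lambda\}}$. This variable is $\mathcal F_j$-measurable, and
$$\sum_j\tilde a_j^2\le w(T):=\sum_{t\ge T}\frac{a^2}{(t+1+A)^{2\alpha}}.$$
We require $cw(T)\le1$. By (6), the process
$$\big(1+V_{\min\{\tau+l,\lambda\}}\big)\prod_{j=\tau}^{\tau+l-1}(1+c\tilde a_j^2)^{-1},\qquad l\ge0,$$
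is a nonnegative supermartingale, and the products are at least $1/e$. Put $b_3=8e(1+b_2)$. With probability at least $5/8$, we have $V_j\le b_3$ for all finite $j\in[\tau,\lambda]$.

Let $\Lambda>0$ be a Lipschitz constant of $f$ on $\{\|x-x^*\|^2\le b_3\}$. By D2,
$$E\Big(\sum_j\tilde a_j^2\|d_j\|^21_{\{V_j\le b_3\}}\,\Big|\,\mathcal F_k\Big)\le c(1+b_3)w(T).$$
For large $T$, Markov's inequality shows that the sum exceeds $(\gamma/(m\Lambda))^2$ with probability at most $1/8$. So (15) holds with probability at least $1/2$, which proves (16).

On $\{\liminf V_k<b\}\setminus\mathcal T$, the bound (16) applies for infinitely many $k$. By Theorem 2.2, $\mathcal W$ occurs a.s. on this event. Parts 1 and 2 now give $P(\mathcal W)=1$.

*4. Convergence.* Almost surely on $\{\Gamma>0\}$ there are finitely many large steps, so $\sum_k a_k^2<\infty$. If $\mathcal T$ also occurs, then $\sum_k a_k<\infty$, and $\mathcal C$ occurs by Lemma 2.1(i). Lemma 3.3, in case C1 or C3, excludes this. Hence (4) holds, and Lemma 2.1(ii) completes the proof. ∎

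**Corollary 3.2** *Assume $\theta=1$, a fixed window, D1–D4 and N2.*

*(i) Let $\hat\sigma_k=\hat\sigma$, and let $D\le\infty$ be the diameter of the support of $\xi_0$. If $\hat\sigma>D$, then $x_k\to x^*$ a.s. If $\hat\sigma<D$, then a.s. $x_k$ does not converge.*

*(ii) Let $\xi_0\sim\mathcal N(0,v^2)$ and $\hat\sigma_k=\chi\sqrt{\log(k+1)}$ with $\chi>0$. If $\chi>v\sqrt{2+2/m}$, then $x_k\to x^*$ a.s. If $\chi<v\sqrt{2+2/m}$, then a.s. $x_k$ does not converge.*

**Proof.** For $k\ge m$ the $Y_k$ have a common law, and they are independent along the multiples of $m+1$. In (i) their essential infimum is $-D$, so $\Gamma=\hat\sigma-D$ a.s. In (ii) they have the law $\mathcal N(0,v^2(1+1/m))$. The two Borel–Cantelli lemmas give $\liminf Y_k/\sqrt{\log k}=-v\sqrt{2+2/m}$ a.s. In both cases Theorem 3.4 applies. ∎

## 4 Sharpness Results

Throughout this section, $\theta<1$, $a$, $A$, $\alpha$ and $\sigma>0$ are arbitrary. All examples use the test problem

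$$n=1,\quad f(x)=\frac{x^2}{4a},\quad x_0=1,\quad d_k=-G_k,\quad\varepsilon_k=\eta_k\zeta_kg_k.\tag{17}$$

Here $\eta_k\in[0,1/2]$ are constants, equal to zero unless stated otherwise, and $\zeta_k$ is a fair sign independent of $\mathcal F_k$. Assumptions D1 and D2 hold, and

$$x_k=\prod_{j<k}\Big(1-\frac{a_j}{2a}(1+\eta_j\zeta_j)\Big).\tag{18}$$

Every factor lies in $[1/4,1]$. Hence $x_k$ always converges, and on $\mathcal T$ its limit is positive, whereas $x^*=0$.

We need a noise law for which a sample is rarely close to the mean of $m$ others. We use Behrend's sphere construction [14] as the digit set of a Cantor measure. This use of Behrend sets is known in fractal geometry, see Shmerkin [15]. We include the estimate that we need.

**Lemma 4.1** *For every $m\ge1$ and $0<\delta<1$, there is a law on $[0,1]$ with $\Phi(u)\le Cu^{m-\delta}$ for all $u>0$.*

**Proof.** Let $D\ge2$ and $r\ge3$ be integers. Some sphere centred at the origin contains at least $D^{r-2}/r$ points of $\{0,\dots,D-1\}^r$. Reading these points as digit strings in base $mD$ gives a set $\mathcal A$ of integers. Suppose that $v_1+\dots+v_m=mv_0$ with $v_i\in\mathcal A$. There are no carries, so the digit vectors satisfy the same equation. By strict convexity of the ball, all the $v_i$ are equal.

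Put $W=4m(mD)^r$ and $Z=\sum_{i\ge1}X_iW^{-i}$, where the $X_i$ are independent and uniform on $\mathcal A$. For independent copies $Z_0,\dots,Z_m$ of $Z$,
$$Z_1+\dots+Z_m-mZ_0=\sum_i\Delta_iW^{-i}.$$
The $\Delta_i$ are independent integers with $|\Delta_i|\le W/4$ and $P(\Delta_i=0)=|\mathcal A|^{-m}$. If $\Delta_i$ is the first nonzero coefficient, the sum has absolute value at least $W^{-i}/2$.

Thus $\Phi(u)\le|\mathcal A|^{-mj}$ for $u<W^{-j}/(2m)$, which gives $\Phi(u)\le Cu^{m\log|\mathcal A|/\log W}$. The exponent exceeds $m-\delta$ if first $r$ and then $D$ are chosen large enough. ∎

**Theorem 4.1** *In each case below there is a noise of the stated type for which Algorithm 1, applied to (17) with suitable $\eta_k$, converges a.s. to a point different from $x^*$. In (i)–(iii) the window is fixed and $\hat\sigma_k=\sigma k^{-\beta}$.*

*(i) $\beta>1$, and the noise is i.i.d. Gaussian.*

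*(ii) $\beta>1/m$, and the noise is i.i.d. and bounded.*

*(iii) $m\ge2$, $0<q\le\infty$, $\beta>1/(2m+1+m/q)$, and the noise satisfies N1($q$).*

*(iv) $\hat\sigma_k=\sigma$, $m_k=\min\{k,\lceil\chi\log_2(k+1)\rceil\}$ with $\chi>1$, and the noise is i.i.d. and bounded.*

**Proof.** It suffices to show that $P(\mathcal T)=1$. For Gaussian noise, $\Phi(u)\le Cu$, so (i) follows from Lemma 3.4. For (ii), apply the same lemma to the law of Lemma 4.1, with $\beta(m-\delta)>1$.

For (iv), let $\xi_k$ be uniform on $\{0,D\}$, where $D>4\sigma$. Then $m_k|Y_k|/D$ is binomial with parameters $m_k$ and $1/2$. Writing $h$ for the binary entropy, we have
$$P(|Y_k|\le2\sigma)\le2^{-m_k(1-h(2\sigma/D))}.$$
This is summable for large $D$. Since $e_k\to0$, there are finitely many safe steps.

The proof of (iii) has five parts. The observed values will usually descend a slow staircase, which is restarted after rare high values.

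*1. The iterate determines the times of the nonzero steps.* Let $\mathbb K$ be the countable field generated by $\theta$ and the numbers $(t+1+A)^{-\alpha}$, $t=0,1,\ldots$. Choose $\eta_j\in(0,1/2)$ algebraically independent over $\mathbb K$. By (18), $x_k$ is a polynomial over $\mathbb K$ in the $\eta_j$. The variables that appear in it are exactly those indexed by
$$S_k=\{j<k:a_j\ne0\}.$$
Hence the number $x_k$ determines $S_k$. For $k\ge1$, write the last maximal run of consecutive integers in $S_k$ as $\{z_k,\dots,\ell_k-1\}$. Both $z_k$ and $\ell_k$ are functions of $x_k$ alone.

*2. The noise.* Since $\beta>1/\kappa$, we can choose $0<b<b'<\min\{\beta,1\}$ and $0<\delta<1$ with

$$b\big(m+1+(1+1/q)(m-\delta)\big)>1.\tag{19}$$

Put $H=4m^2$ and $p(k)=2^{-1-b\lfloor\log_2k\rfloor}$. Let $U_k$ be uniform on $[0,1]$ and let $Z_k$ have the law of Lemma 4.1, with all $U_k,Z_k,\zeta_k$ independent. Let $\mathcal H_k$ be generated by these variables with indices below $k$, and let $\mathcal F_k$ be generated by $\mathcal H_k$, $U_k$ and $Z_k$. Define $F_0=H$, and for $k\ge1$,

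$$F_k=\begin{cases}p(\ell_k)^{-1/q}(H+Z_k),&U_k\le p(\ell_k)\quad\text{(high)},\\2m,&U_k>p(\ell_k),\ \ell_k-z_k=1\quad\text{(middle)},\\-\min\Big\{1,\ 2\sum_{i=z_k+1}^{\ell_k}\hat\sigma_i\Big\},&\text{otherwise}\quad\text{(low)}.\end{cases}$$

We count $F_0$ as high. The conditional law of $\xi_k=F_k-f_k$ depends only on $x_k$. The possible iterates form a countable subset of $(0,1]$, so taking zero noise elsewhere defines a Borel kernel. Its $q$th moments, or its supports when $q=\infty$, are uniformly bounded. Thus N1($q$) holds.

*3. Only high values cause zero steps.* A window containing a high value has mean greater than $2m+1$. A window containing a high or middle value has mean greater than $1$. We argue by induction on $k\ge1$.

If $F_k$ is middle, then $k=1$ or one of the steps $k-1,k-2$ is a zero step. Since $m\ge2$, the window contains a high value, and $F_k\le\bar F_k-1$. The same inequality holds if $F_k$ is low and its window is not entirely low.

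It remains to consider the case where $F_k$ and its whole window are low. Then $k>m$, and the steps $k-m,\dots,k-1$ are nonzero. Step $k-m-1$ is also nonzero, since otherwise $F_{k-m+1}$ could not be low. Hence $\ell_j=j$ and $z_j=z_k$ for $k-m\le j\le k$. Therefore $F_{k-m}\ge\dots\ge F_k$, and step $k$ is nonzero. In this case we also have

$$F_k\le\bar F_k-2\hat\sigma_k\quad\text{provided that }F_k>-1.\tag{20}$$

*4. Behaviour for large $k$.* By part 3, $U_j\le1/2$ for $\ell_k\le j<k$. The Borel–Cantelli lemma gives the following three properties a.s. for all large $k$.

- $k-\ell_k\le2\log_2k$. The failure probability is at most $k^{-2}$.
- If $|k-2^j|\le3j$ for some $j$, then $U_k>2p(k)$. The total failure probability near $2^j$ is $O(j2^{-bj})$.
- There is $j\in[k-k^{b'},k)$ with $U_{j-1}>p(j-1)$ and $U_j\le p(j)$. Using disjoint pairs of indices, we see that the failure probability is at most $\exp(-c'k^{b'-b})$.

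The first property gives $p(\ell_k)\le2p(k)$. It also gives $p(\ell_k)=p(k)$ outside the zones $|k-2^j|\le3j$. By the second property, these zones eventually contain no high values. So for large $k$, the value $F_k$ is high exactly when $U_k\le p(k)$. Moreover, every high value $F_j$ with $k-m\le j\le k$ has $p(\ell_j)=p(k)$.

Let $k$ be large, let $F_k$ be high, and suppose that its window is not entirely high. With $R=p(k)^{-1/q}\ge1$,
$$F_k-\bar F_k\ge RH-\frac{(m-1)R(H+1)+2m}m\ge1.$$
So step $k$ is a zero step.

The third property now gives a zero step in $[k-k^{b'},k)$ for every large $k$. In the entirely low case of part 3, this implies $z_k\ge k-k^{b'}$. Then $|F_k|\le Ck^{b'-\beta}<1$, and step $k$ is large by (20).

*5. Counting the safe steps.* By parts 3 and 4, for large $k$ a safe step requires all of $F_{k-m},\dots,F_k$ to be high. It therefore requires $U_{k-m},\dots,U_k\le p(k)$ and
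$$\Big|Z_k-\frac1m\sum_{j=1}^mZ_{k-j}\Big|\le\hat\sigma_k\,p(k)^{1/q}.$$
By Lemma 4.1, this event has probability at most $Cp(k)^{m+1}\big(\hat\sigma_kp(k)^{1/q}\big)^{m-\delta}$. Since $p(k)$ and $\hat\sigma_k$ are both $O(k^{-b})$, these bounds are summable by (19). Hence $P(\mathcal T)=1$. ∎

Taking $q$ small in (iii) shows that, for $m\ge2$, no exponent $\beta>0$ works for the whole class N1. Together with Theorem 3.2, this proves every row of the table in Section 1.

**Remark 4.1** *Neither part of N1 can be omitted, even with a fixed window and $\hat\sigma_k=\sigma$.*

*First, dependence on the state alone cannot be replaced by a bounded martingale difference assumption. Put $y_k=\bar F_k-f_k$, which is $\mathcal H_k$-measurable. Using a fresh fair sign, let $\xi_k=\pm6\sigma$ if $|y_k|\in[2\sigma,4\sigma]$, and $\xi_k=\pm3\sigma$ otherwise. Then $|\xi_k-y_k|>\sigma$, so no step is safe.*

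*Second, local tightness is needed. Let $\{x_k\}$ be the strictly decreasing trajectory of (17) in which every step $k\ge1$ is large, and let $Q(x_k,\cdot)$ be the point mass at $-2\sigma k$. The algorithm follows this trajectory, whose limit is positive.*

## 5 Conclusions

Under the drift and growth conditions D1 and D2, the Mean-Sigma algorithm with $\theta<1$ converges for every i.i.d. function noise and every locally tight state dependent function noise. The structure of the noise matters once the parameters vary. We have found the critical decay exponents of the tolerance for four noise classes, and the critical growth of the window for i.i.d. noise. For $\theta=1$, under the additional conditions D3 and D4, convergence depends on whether the tolerance eventually dominates the downward fluctuations of the noise.

Several questions remain. The boundary case $\Gamma=0$ of Theorem 3.4 is not decided here. The state dependent exponent is shown to be sharp only for $m\ge2$, by a biased and discontinuous noise, and it may be larger for centred or continuously varying noise. It would also be useful to treat function values and gradients computed from the same sample, where conditioning on $F_k$ can invalidate D1.
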